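# Minty's Theorem Beyond the Right Angle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minty's theorem says that $I+\gamma A$ is onto when $A$ is continuous and its scaled relative graph (SRG) lies in the right half-plane. We determine how far the half-plane can be opened. Consider the region $\operatorname{Re}z\ge-\psi(|z|)|z|$, where $\psi\ge0$ is nonincreasing, $\sup\psi<1$, and $r\psi(r)$ is nondecreasing. On an infinite-dimensional real Hilbert space, the theorem holds for all continuous, everywhere defined operators with SRG in this region if and only if $\int_1^\infty\psi(r)^2\,dr/r<\infty$. In particular, it fails for every sector wider than the half-plane. For the sector of half-angle $\theta\in(\pi/2,\pi)$, local Hölder continuity with exponent above $1-\sin\theta$ restores the theorem, and there is a counterexample whose exponent is an absolute constant times $\cos^2\theta$.

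## 1 Introduction

This paper finds the exact limit of Minty's theorem within a natural family of planar regions. The Scaled Relative Graph (SRG) of Hannah, Ryu, and Yin [6, 14] assigns a set $\mathcal G(A)\subset\mathbb C$ to an operator $A$. Shifting and inverting this set gives the SRG of the resolvent $J_{\gamma A}=(I+\gamma A)^{-1}$, from which one can bound its Lipschitz constant.

The picture does not say where the resolvent is defined. That information is supplied separately, usually by the theorem of Minty [12] and Browder [3]: if $A:\mathbb H\to\mathbb H$ is continuous and $\mathcal G(A)$ lies in the right half-plane, then $I+\gamma A$ is onto. The SRG calculus works equally well for larger regions, so it is natural to ask which of them still guarantee that a proximal step exists.

Call $\psi:(0,\infty)\to[0,1)$ a *profile* if $\sup\psi<1$, $\psi$ is nonincreasing, and $r\psi(r)$ is nondecreasing. Define

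$$G_\psi=\{0\}\cup\{z\ne0\mid \operatorname{Re}z\ge-\psi(|z|)\,|z|\}.$$

At radius $r$, this region extends past the imaginary axis by the angle $\arcsin\psi(r)$. The two monotonicity conditions say that this angle never widens and that the boundary never turns back to the right.

**Theorem 1** *Let $\mathbb H$ be an infinite-dimensional real Hilbert space, and let $\psi$ be a profile. The following are equivalent:*

1. *$\displaystyle\int_1^\infty\psi(r)^2\,\frac{dr}{r}<\infty$.*
2. *For every continuous $A:\mathbb H\to\mathbb H$ with $\mathcal G(A)\subseteq G_\psi$ and every $\gamma>0$, the operator $I+\gamma A$ is onto.*

*If the integral diverges, there is a bounded, uniformly continuous $A:\mathbb H\to\mathbb H$ with $\mathcal G(A)\subseteq G_\psi$ such that $I+\gamma A$ is onto for no $\gamma>0$.*

Minty's theorem is the case $\psi=0$. For $\psi(r)=\frac12(\log(e+r))^{-\beta}$ with $0\le\beta\le1$, the conclusion holds exactly when $\beta>1/2$. So $\operatorname{Re}z$ may be almost as negative as $-|z|/\sqrt{\log|z|}$, but no fixed angle larger than $\pi/2$ is allowed. A larger angle can be paid for with regularity.

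**Theorem 2** *Let $\pi/2<\theta<\pi$ and $S_\theta=\{0\}\cup\{z\mid|\arg z|\le\theta\}$.*

1. *Let $\mathbb H$ be a real Hilbert space. If $A:\mathbb H\to\mathbb H$ is locally $\alpha$-Hölder with $1-\sin\theta<\alpha\le1$, and $\mathcal G(A)\subseteq S_\theta$, then $I+\gamma A$ is onto for every $\gamma>0$.*
2. *There is an absolute constant $c_0>0$ such that every infinite-dimensional real Hilbert space carries a bounded, everywhere defined, $(c_0\cos^2\theta)$-Hölder operator $A$ with $\mathcal G(A)\subseteq S_\theta$ for which $I+\gamma A$ is onto for no $\gamma>0$.*

Since $\frac12\cos^2\theta\le1-\sin\theta\le\cos^2\theta$, this locates the critical Hölder exponent up to an absolute factor. We do not determine that factor. Both theorems concern single-valued, norm-continuous operators.

The usual Galerkin proof of Minty's theorem does not extend to $G_\psi$. Compressing $A$ to a subspace moves points of the SRG vertically toward the real axis, which can take them out of the region. We use two other ideas:

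- A hole in the range of $I+\gamma A$ can be followed as $\gamma\to0$. Relative to $\gamma$, it loses a fraction at most of order $\psi^2$ at each scale. Continuity forces its relative size to zero, which is impossible when the integral converges.
- An operator built on an infinite tree can spend an angle $\psi$ at each depth to remove a fraction of order $\psi^2$ of a discontinuity. When the integral diverges, the discontinuity disappears and the hole remains.

Several earlier results are close to these. Hypomonotone and comonotone operators have SRGs in half-planes, disks, or exteriors of disks, and reduce to the monotone case by a change of variables [1]. Zarantonello [16] replaced monotonicity by a lower bound on the modulus of a complex inner product, a condition that survives compression. Brito, Lara, and Yuan [2] study theorems of that type using weak-closure conditions. For globally Lipschitz operators, the homotopy theorem of Chaffey, Kharitenko, Forni, and Sepulchre [4] already gives surjectivity for every sector $S_\theta$, and Section 4 refines that continuation argument. Obtuse angle conditions in $\mathbb R^n$ appear in Kovalev and Onninen [10]. Nirenberg [13] asked whether a continuous expanding map whose range has interior must be onto. This is true for differentiable maps [5] and false in general [7]. Our example must control the angle of every increment as well as its length. Its ingredients from elsewhere are a theorem of Lin and Sternfeld [11] and nested norms on a tree, which are familiar from hierarchical sparsity [8]. We know of no earlier version of either direction of Theorem 1 for general profiles.

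## 2 Operators

We fix notation and state the results that we cite. Hilbert spaces are real, and operators are single-valued and everywhere defined unless we say otherwise.

**Increments and the SRG.** Given $x\ne x'$, write $\Delta x=x-x'$ and $\Delta u=Ax-Ax'$. This pair contributes to $\mathcal G(A)$ the complex numbers $z,\bar z$ determined by

$$|z|=\frac{\|\Delta u\|}{\|\Delta x\|},\qquad \operatorname{Re}z=\frac{\langle\Delta u,\Delta x\rangle}{\|\Delta x\|^2}.$$

Expanding squares gives the following case of the Conversion Lemma of [6]:

$$\|a\Delta x+b\Delta u\|=|a+bz|\,\|\Delta x\|,\qquad a,b\in\mathbb R.\tag{1}$$

The inclusion $\mathcal G(A)\subseteq G_\psi$ means that, whenever $\Delta u\ne0$,

$$\langle\Delta u,\Delta x\rangle\ge-\psi(s)\|\Delta u\|\|\Delta x\|,\qquad s=\|\Delta u\|/\|\Delta x\|.\tag{2}$$

The two monotonicity conditions make every profile continuous, so $G_\psi$ is closed. The sector $S_\theta$ corresponds to the constant profile $|\cos\theta|$.

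**Resolvents.** Write $F_\gamma=I+\gamma A$ and $\Omega_\gamma=F_\gamma(\mathbb H)$. When $F_\gamma$ is injective, $\Omega_\gamma$ is the domain of the resolvent $J_{\gamma A}$ and of the Yosida approximation ${}^\gamma A=(I-J_{\gamma A})/\gamma$. The latter maps $F_\gamma x$ to $Ax$.

**Lipschitz maps.** Besides Brouwer's fixed point theorem, we use two facts.

- *Kirszbraun–Valentine* [9, 15]. A Lipschitz map from a subset of $\mathbb H$ into $\mathbb H$ extends to all of $\mathbb H$ with the same Lipschitz constant.
- *Lin–Sternfeld* [11]. If $K$ is a closed, convex, noncompact subset of a Banach space, there is a Lipschitz map $\Phi:K\to K$ with $\inf_{\eta\in K}\|\Phi(\eta)-\eta\|>0$.

## 3 The SRG and the Resolvent

One number read from the SRG controls each step size.

**Definition 1** The *gain* of $A$ at step size $\gamma>0$ is

$$M_A(\gamma)=\sup_{z\in\mathcal G(A)}\frac{|\gamma z|}{|1+\gamma z|}\in[0,\infty].$$

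As a supremum of continuous functions with values in $[0,\infty]$, the gain is lower semicontinuous in $\gamma$.

**Proposition 1** *Suppose $M_A(\gamma)\le M<\infty$. Then $F_\gamma$ is injective. On $\Omega_\gamma$, the operator ${}^\gamma A$ is $(M/\gamma)$-Lipschitz and $J_{\gamma A}$ is $(1+M)$-Lipschitz. If $A$ is continuous, then $\Omega_\gamma$ is closed.*

*Proof* For all pairs $x\neq x'$,

$$\begin{aligned}M_A(\gamma)\le M&\iff|\gamma z|\le M|1+\gamma z|\\ \text{(by (1))}\quad&\iff\gamma\|\Delta u\|\le M\|\Delta x+\gamma\Delta u\|\\&\implies\|\Delta x\|\le(1+M)\|\Delta x+\gamma\Delta u\|.\end{aligned}$$

If $F_\gamma x_k$ converges, the last line shows that $x_k$ converges. Continuity then puts the limit of $F_\gamma x_k$ in $\Omega_\gamma$. □

**Proposition 2** *If $\mathcal G(A)\subseteq G_\psi$, then $M_A(\gamma)\le\big(1-\psi(1/(2\gamma))^2\big)^{-1/2}$.*

*Proof* Take $z\in G_\psi\setminus\{0\}$, and put $r=|z|$ and $\sigma=1/(\gamma r)$. Then

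$$\frac{|1+\gamma z|^2}{|\gamma z|^2}\ge1-2\sigma\psi(r)+\sigma^2.$$

If $r\le1/(2\gamma)$, then $\sigma\ge2$ and the right side is at least $1$. Otherwise it is at least $1-\psi(r)^2\ge1-\psi(1/(2\gamma))^2$. □

The gain therefore exceeds $1$ by $O(\psi^2)$. This is the source of the square in Theorem 1.

## 4 Proving Surjectivity with the SRG

**Remark 1 (Strategy)** To show that $\Omega_\gamma=\mathbb H$:

1. We suppose that some point lies outside $\Omega_\gamma$.
2. We move this point while decreasing $\gamma$, and use the gain to keep it away from the range.
3. We use continuity to show that, for small $\gamma$, no nearby point can be that far from the range.

### 4.1 Moving a Hole

**Lemma 1** *Let $M_A(\gamma)\le M$ with $1\le M<\infty$. Let $|\lambda|M<1$ and $\gamma'=(1-\lambda)\gamma$. For every $y\in\mathbb H$ there is $y'\in\mathbb H$ such that, for all $x$,*

$$(1-|\lambda|M)\|y-F_\gamma x\|\le\|y'-F_{\gamma'}x\|\le2\|y-F_\gamma x\|.$$

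*In particular, $\Omega_\gamma\ne\mathbb H$ implies $\Omega_{\gamma'}\ne\mathbb H$.*

*Proof* Extend ${}^\gamma A$ to $\mathbb H$ by the Kirszbraun–Valentine theorem, and let $v$ be the value of the extension at $y$. Then $\gamma\|v-Ax\|\le M\|y-F_\gamma x\|$ for all $x$. Put $y'=y-\lambda\gamma v$. The claim follows from

$$y'-F_{\gamma'}x=(y-F_\gamma x)-\lambda\gamma(v-Ax).\qquad\square$$

**Proposition 3** *Let $A$ be continuous, $\lambda\in(0,1)$, and $\gamma_k=(1-\lambda)^k\gamma_0$. Suppose $M_A(\gamma_k)\le M_k$, where $1\le M_k\le\bar M<1/\lambda$. If $\Omega_{\gamma_0}\ne\mathbb H$, there are $D_0>0$ and a convergent sequence $(y_k)$ with*

$$\operatorname{dist}(y_k,\Omega_{\gamma_k})=D_k:=D_0\prod_{j<k}(1-\lambda M_j).$$

*Proof* Choose $y_0$ outside the closed set $\Omega_{\gamma_0}$, and let $D_0$ be its distance to that set. Given $y_k$, choose $x_k$ with $\|y_k-F_{\gamma_k}x_k\|\le2D_k$. Lemma 1 gives $y'$ with

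$$\operatorname{dist}(y',\Omega_{\gamma_{k+1}})\ge D_{k+1},\qquad\|y'-F_{\gamma_{k+1}}x_k\|\le4D_k.$$

On the segment from $y'$ to $F_{\gamma_{k+1}}x_k$, choose $y_{k+1}$ at distance exactly $D_{k+1}$ from $\Omega_{\gamma_{k+1}}$.

These choices give $\|F_{\gamma_{k+1}}x_{k+1}-F_{\gamma_{k+1}}x_k\|\le2D_{k+1}+4D_k\le6D_k$. By Proposition 1,

$$\|x_{k+1}-x_k\|\le6(1+\bar M)D_k\le6(1+\bar M)D_0(1-\lambda)^k.$$

Hence $x_k$ converges to some $\bar x$. Continuity gives $\gamma_kAx_k\to0$, so $y_k\to\bar x$ as well. □

### 4.2 The Integral Test

The positive result makes no assumption on the shape of the SRG.

**Theorem 3** *Let $A:\mathbb H\to\mathbb H$ be continuous and $\gamma>0$. Suppose that $M_A$ is bounded on $(0,\gamma]$ and*

$$\int_0^\gamma\big(M_A(s)-1\big)_+\frac{ds}{s}<\infty.$$

*Then $I+\gamma A$ is a bijection of $\mathbb H$ with Lipschitz inverse.*

*Proof* By Proposition 1, only surjectivity needs proof. Let $\bar M\ge1$ bound $M_A$ on $(0,\gamma]$, and fix $0<\lambda<1/\bar M$. The integral equals

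$$\int_{(1-\lambda)\gamma}^{\gamma}\ \sum_{k\ge0}\big(M_A((1-\lambda)^ks)-1\big)_+\frac{ds}{s}.$$

So there is $\gamma_0\in((1-\lambda)\gamma,\gamma]$ for which $M_k=\max\{1,M_A(\gamma_k)\}$ satisfies $\sum_k(M_k-1)<\infty$.

Suppose $\Omega_\gamma\ne\mathbb H$. Then $\Omega_{\gamma_0}\ne\mathbb H$ by Lemma 1. Proposition 3 gives $y_k\to\bar x$ with

$$\frac{D_k}{\gamma_k}=\frac{D_0}{\gamma_0}\prod_{j<k}\Big(1-\frac{\lambda(M_j-1)}{1-\lambda}\Big).$$

Each factor is positive and $\sum_j(M_j-1)<\infty$, so $D_k/\gamma_k$ is bounded away from zero. On the other hand, evaluating $F_{\gamma_k}$ at $y_k-\gamma_kA\bar x$ gives

$$\frac{D_k}{\gamma_k}\le\|A(y_k-\gamma_kA\bar x)-A\bar x\|\to0,$$

a contradiction. □

**Example 1** If $\mathcal G(A)\subseteq\{\operatorname{Re}z\ge-\mu\}$ with $\mu>0$, then $M_A(s)\le1$ for $s\le1/(2\mu)$, and $M_A$ is bounded on $(0,\gamma]$ for $\gamma<1/\mu$. This recovers the theorem for continuous hypomonotone operators.

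**Example 2** If $A$ is Lipschitz, then $M_A(s)\le1$ for small $s$. Theorem 3 then applies whenever the closure of $\mathcal G(A)$ misses $(-\infty,-1/\gamma]$. This is the situation covered by the homotopy theorem of [4].

*Proof of Theorem 1, $1\Rightarrow2$* By Proposition 2, $M_A$ is bounded and $(M_A(s)-1)_+\le C\psi(1/(2s))^2$, where $C$ depends only on $\sup\psi$. Substitute $r=1/(2s)$ and apply Theorem 3. □

### 4.3 Hölder Operators

*Proof of Theorem 2, part 1* Proposition 2 gives $M_A\le M:=1/\sin\theta$. Since $\alpha>1-\sin\theta$, there is an integer $j$ with $\beta:=1+\alpha+\dots+\alpha^j>M$. Choose $\lambda\in(0,1/M)$ so small that

$$\beta':=\frac{\log(1-\lambda M)}{\log(1-\lambda)}<\beta.$$

This is possible because $\beta'\to M$ as $\lambda\to0$. If $\Omega_{\gamma_0}\ne\mathbb H$, Proposition 3 gives $y_k\to\bar x$ with $D_k=D_0(\gamma_k/\gamma_0)^{\beta'}$.

Take a ball around $\bar x$ on which $A$ is bounded and $\alpha$-Hölder. For large $k$, the points $v_0=y_k$ and $v_{i+1}=y_k-\gamma_kAv_i$ all stay in this ball. The residuals

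$$\ell_i=\|v_{i+1}-v_i\|=\|y_k-F_{\gamma_k}v_i\|$$

satisfy $\ell_0\le C\gamma_k$ and $\ell_{i+1}\le C\gamma_k\ell_i^{\alpha}$. Hence $D_k\le\ell_j=O(\gamma_k^{\beta})$, which contradicts $\beta'<\beta$. □

## 5 An Operator Whose Resolvents Are Not Everywhere Defined

Throughout this section, $\psi$ is a profile with $\int_1^\infty\psi(r)^2\,dr/r=\infty$. In particular, $\psi>0$. We construct a uniformly continuous operator with values in the unit sphere and SRG in $G_\psi$, such that $\|x+Ax\|\ge1/2$ for all $x$.

### 5.1 Construction and Interpretation

Let $X=\ell^2(\mathbb N)$, where $\mathbb N=\{0,1,2,\dots\}$. We start with a map that has no approximate fixed points.

**Lemma 2** *There are constants $L\ge1$ and $\delta\in(0,1]$ and a map $w:X\to X$ such that, for all $\xi,\xi'\in X$ and $p,p'>0$:*

1. *$\|w(\xi)\|=1$, and $w_i(\xi)\ge4^{-i-1}$ for all $i$.*
2. *$\|\xi-w(\xi)\|\ge\delta$.*
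3. *$\sqrt{pp'}\,\|w(\xi/p)-w(\xi'/p')\|\le L\big(\|\xi-\xi'\|+|p-p'|\big)$.*

*Proof* The set $K=\{(\eta_i)_{i\ge1}\mid\eta_i\ge4^{-i-1},\ \|\eta\|\le1/2\}$ is closed, convex, and noncompact in $\ell^2$. Let $\Phi:K\to K$ be a Lin–Sternfeld map with displacement at least $\delta\in(0,1]$, and let $\Pi_K$ be the projection onto $K$. For $\xi=(\xi_0,\xi_+)$, put

$$\eta=\Phi(\Pi_K\xi_+),\qquad v(\xi)=\big(\sqrt{1-\|\eta\|^2},\,\eta\big).$$

The map $v$ is Lipschitz and satisfies part 1. Since $\Pi_K$ is nonexpansive and fixes $\eta$,

$$\|\xi-v(\xi)\|\ge\|\xi_+-\eta\|\ge\|\Pi_K\xi_+-\eta\|\ge\delta.$$

Let $\Pi_R$ be the projection onto the centered ball of radius $R$, and set $w=v\circ\Pi_2$. Part 2 still holds, because $\|\xi-w(\xi)\|\ge1$ when $\|\xi\|\ge2$. For $p\ge p'$,

$$p\,\|\Pi_2(\xi/p)-\Pi_2(\xi'/p')\|\le\|\Pi_{2p}\xi-\Pi_{2p'}\xi'\|+2(p-p')\le\|\xi-\xi'\|+4(p-p').$$

This gives part 3. □

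The constants $L$ and $\delta$ are absolute. Fix the parameters

$$q=\min\Big\{\frac1{64L^2},\frac{\delta}{64}\Big\},\qquad\rho_n=q^n,\qquad\varepsilon_n=\frac{\psi(q^{-n})}{2L},\qquad r_n=\frac{\rho_n}{\varepsilon_n},\qquad R_n=\frac{\rho_n}{\varepsilon_n^2}.$$

Then $0<\varepsilon_n\le1/2$ and $r_n^2/R_n=\rho_n$. Because $\psi$ is nonincreasing, divergence of the integral gives $\sum_n\varepsilon_n^2=\infty$.

Let $\mathcal T$ be the tree of finite words over $\mathbb N$. Its root is the empty word $\varnothing$. A word $\omega$ has depth $|\omega|$ and children $\omega i$ for $i\in\mathbb N$. We work in $\mathbb H_0=\ell^2(\mathcal T;X)$. Let $\mathcal D$ be the dense set of vectors $x=(x_\omega)$ with finitely many nonzero blocks.

**Definition 2** A *state* over $x\in\mathcal D$ assigns to each word $\omega$ a vector $u_\omega\in X$ and numbers $p_\omega>0$, $g_\omega>0$, and $t_\omega\ge0$. With $n=|\omega|$, write

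$$d_\omega=\frac{u_\omega}{p_\omega},\qquad c_\omega=\Big(\frac{p_{\omega i}}{p_\omega}\Big)_{i\in\mathbb N},\qquad w_\omega=w\Big(\frac{x_\omega}{r_np_\omega}\Big).$$

We require that $p_\varnothing=1$, that $t_\omega\le2\rho_{|\omega|}$ at all sufficiently large depths, and that for every $\omega$:

$$\|d_\omega\|^2+\|c_\omega\|^2=1,\tag{S1}$$

$$x_\omega/p_\omega=(g_\omega+R_n)\,d_\omega+r_nc_\omega,\tag{S2}$$

$$(g_\omega-t_{\omega i})\,c_{\omega,i}=\rho_nw_{\omega,i}\quad\text{for all }i\in\mathbb N,\tag{S3}$$

$$t_\omega=g_\omega-\rho_n\langle c_\omega,w_\omega\rangle.\tag{S4}$$

The operator will be $Ax=(u_\omega)$. The equations can be read as follows.

1. **Mass.** By (S1), a unit of mass flows down the tree. The word $\omega$ receives $p_\omega^2$, keeps $\|u_\omega\|^2$, and passes on the rest. Equivalently, consider a *random descent* from the root that moves from $\omega$ to $\omega i$ with probability $c_{\omega,i}^2$ and stops with probability $\|d_\omega\|^2$. It visits $\omega$ with probability $p_\omega^2$.
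2. **Stiffness.** The number $g_\omega$ measures how much input is needed to change the output at $\omega$. Mass that travels to great depth with $g_\omega$ tending to zero would produce a discontinuity.
3. **Retention.** When the numbers $t_{\omega i}$ are small, (S3) makes $c_\omega$ nearly parallel to $w_\omega$. If $d_\omega$ were zero, (S2) would then give an approximate fixed point of $w$. So $\omega$ must keep some of its mass, in fact a fraction of order $\varepsilon_n^2$.
4. **Angle.** Monotonicity fails only because $w_\omega$ depends on $x_\omega$. This costs an angle of order $\varepsilon_n$.

By (S3), $g_\omega c_{\omega,i}\ge\rho_nw_{\omega,i}$, so $g_\omega\ge\rho_n$. Together with (S3) and (S4), this gives

$$\max\{\rho_n,\,t_\omega,\,t_{\omega i}\}\le g_\omega\le t_\omega+\rho_n.\tag{3}$$

It follows that $t$ and $g$ are bounded on $\mathcal T$. Since $t_\omega-t_{\omega i}\le g_\omega-t_{\omega i}=\rho_nw_{\omega,i}/c_{\omega,i}$, we also have

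$$\sum_ic_{\omega,i}^2\,(t_\omega-t_{\omega i})_+^2\le\rho_n^2.\tag{4}$$

### 5.2 Existence of States

**Proposition 4** *There is a state over every $x\in\mathcal D$.*

*Proof* We first solve the equations on subtrees where $x$ vanishes. For $\tau\in[0,2\rho_{n+1}]$, the equation

$$g=\tau+\rho_n\big(1+r_n^2/(g+R_n)^2\big)^{1/2}$$

has a unique positive solution $g$, because its right side is bounded and decreasing in $g$. The solution is continuous in $\tau$. Put

$$\sigma=\frac{\rho_n}{g-\tau},\qquad c=\sigma w(0),\qquad d=-\frac{r_nc}{g+R_n},\qquad h_n(\tau)=g-\rho_n\sigma.$$

Then (S1)–(S4) hold at a word with $x_\omega=0$, with $t_{\omega i}=\tau$ for all $i$ and $t_\omega=h_n(\tau)$.

We have $h_n(\tau)=\tau+\rho_n(1/\sigma-\sigma)$ and $1\le\sigma^{-2}\le1+\varepsilon_n^2$. So $h_n$ maps $[0,2\rho_{n+1}]$ continuously into $[0,2\rho_n]$. By compactness and a diagonal argument, there are $\tau_n\in[0,2\rho_n]$ with $\tau_n=h_n(\tau_{n+1})$ for all $n$. Any subtree on which $x$ vanishes can therefore be filled in with $t_\omega=\tau_{|\omega|}$, for any positive value of $p$ at its root.

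Now let $\mathcal S$ be a finite set of words that contains $\varnothing$ and the support of $x$ and is closed under prefixes. For $\omega\in\mathcal S$ we seek $p_\omega\in(0,1]$ and $\Gamma_\omega,T_\omega\ge0$, with $p_\varnothing=1$. The last two unknowns will be $p_\omega g_\omega$ and $p_\omega t_\omega$. Given trial values, fix $\omega\in\mathcal S$, write $n=|\omega|$, $p=p_\omega$, and $w=w(x_\omega/(r_np))$, and define

$$g=\max\{\rho_n,\Gamma_\omega/p\},\qquad P_i=\begin{cases}(T_{\omega i}+\rho_npw_i)/g,&\omega i\in\mathcal S,\\ \rho_npw_i/(g-\tau_{n+1}),&\omega i\notin\mathcal S,\end{cases}$$

$$U=\frac{x_\omega-r_nP}{g+R_n},\qquad N=\big(\|U\|^2+\|P\|^2\big)^{1/2}>0.$$

Note that $g-\tau_{n+1}\ge g/2$. Consider the continuous map that simultaneously replaces

$$\Gamma_\omega\leftarrow gN,\qquad T_\omega\leftarrow p\big(g-\rho_n\langle P,w\rangle/N\big),\qquad p_{\omega i}\leftarrow\min\{1,P_i\}\quad(\omega i\in\mathcal S).$$

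Define constants $C_\omega$ from the leaves of $\mathcal S$ upward, and then $m_\omega$ from the root downward:

$$C_\omega=\|x_\omega\|+\Big(1+\frac1{\varepsilon_n}\Big)\Big(2+\sum_{\omega i\in\mathcal S}C_{\omega i}\Big),\qquad m_\varnothing=1,\qquad m_{\omega i}=\frac{\rho_n4^{-i-1}m_\omega^2}{C_\omega}.$$

The map preserves the box $\Gamma_\omega,T_\omega\in[0,C_\omega]$, $p_\omega\in[m_\omega,1]$. Indeed, on this box:

- $g\|P\|\le2+\sum_{\omega i\in\mathcal S}C_{\omega i}$ and $g\|U\|\le\|x_\omega\|+g\|P\|/\varepsilon_n$, so $gN\le C_\omega$.
- The new $T_\omega$ lies in $[0,pg]$, and $pg=\max\{p\rho_n,\Gamma_\omega\}\le C_\omega$.
- $P_i\ge\rho_np^2w_i/(pg)\ge m_{\omega i}$ for $\omega i\in\mathcal S$.

Brouwer's theorem gives a fixed point. There, $\Gamma_\omega=gN\ge g\|P\|\ge\rho_np$. Hence $g=\Gamma_\omega/p$, so $N=p$ and $P_i\le1$. Set $g_\omega=g$, $t_\omega=T_\omega/p$, $u_\omega=U$, and $p_{\omega i}=P_i$ for all $i$. Fill in the remaining subtrees as above. Equations (S1)–(S4) then hold at every word. □

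### 5.3 No Mass Escapes

The next estimate is uniform in $x$. It is where the divergence of the integral is used. Put

$$a=\frac{\delta^2}{1000},\qquad\eta_n=\exp\Big(-a\sum_{m<n}\varepsilon_m^2\Big)\to0,\qquad\varphi_\omega=\min\Big\{1,\Big(\frac{4\rho_{|\omega|}}{t_\omega}\Big)^2\Big\},$$

with $\varphi_\omega=1$ when $t_\omega=0$.

**Lemma 3** *Every state satisfies $\sum_{|\omega|=n}p_\omega^2\varphi_\omega\le\eta_n$ for all $n$.*

*Proof* It suffices to prove that, for $|\omega|=n$,

$$\sum_ic_{\omega,i}^2\,\varphi_{\omega i}\le(1-a\varepsilon_n^2)\,\varphi_\omega.\tag{5}$$

We drop the subscripts $\omega$ and $n$, and call $c_i^2$ the weight of the child $\omega i$.

**Case $t>4\rho$.** By (4), the children with $t_{\omega i}<t/2$ have total weight at most $4\rho^2/t^2=\varphi/4$. Every other child has $\varphi_{\omega i}\le(8q\rho/t)^2=4q^2\varphi$. So the left side of (5) is at most $\varphi/2$.

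**Case $t\le4\rho$.** Here $\varphi=1$, and $g\le5\rho$ by (3). Let $\xi=x_\omega/(rp)$, so that $w=w(\xi)$. By (S2),

$$\|\xi-c\|=\frac{g+R}{r}\|d\|\le\frac{6\|d\|}{\varepsilon}.$$

By (S3), $gc=\rho w+f$, where $f_i=c_it_{\omega i}$. Since $w$ is a unit vector, $\big\|c/\|c\|-w\big\|\le2\|f\|/\rho$. Also $\big\|c-c/\|c\|\big\|=1-\|c\|\le\|d\|$. Part 2 of Lemma 2 now gives

$$\delta\le\|\xi-w\|\le\frac{7\|d\|}{\varepsilon}+\frac{2\|f\|}{\rho}.$$

If $\|d\|\ge\delta\varepsilon/14$, the left side of (5) is at most $1-\|d\|^2\le1-\delta^2\varepsilon^2/196$, and we are done.

Otherwise $\|f\|\ge\delta\rho/4$. Let $\mu$ be the total weight of the children with $t_{\omega i}\ge\delta\rho/8$. All children have $t_{\omega i}\le g\le5\rho$, so

$$\frac{\delta^2\rho^2}{16}\le\sum_ic_i^2t_{\omega i}^2\le\frac{\delta^2\rho^2}{64}+25\rho^2\mu.$$

Thus $\mu\ge3\delta^2/1600$. These children have $\varphi_{\omega i}\le(32q/\delta)^2\le1/4$. So the left side of (5) is at most $1-3\mu/4\le1-a$. □

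At large depths, a state has $t_\omega\le2\rho_{|\omega|}$ and hence $\varphi_\omega=1$. Lemma 3 therefore gives $\sum_{|\omega|=n}p_\omega^2\to0$. Write $\nu\succeq\omega$ when $\omega$ is a prefix of $\nu$. Summing (S1) over a subtree, we obtain

$$\sum_{\nu\succeq\omega}\|u_\nu\|^2=p_\omega^2.\tag{6}$$

In particular, $u=(u_\omega)$ is a unit vector of $\mathbb H_0$.

### 5.4 Comparing Two States

Take states over $x$ and $x'$. Primes refer to the second state, and $\Delta$ denotes the difference between the two. Let $b_\omega=(d_\omega,c_\omega)$, which is a unit vector in $X\oplus X$. Define

$$e_\omega=p_\omega p'_\omega\|\Delta b_\omega\|^2,\qquad W=\sum_\omega\tfrac12(g_\omega+g'_\omega)\,e_\omega,$$

$$E_n=\sum_{|\omega|=n}e_\omega,\qquad V_n=\sum_{|\omega|=n}(\Delta p_\omega)^2,\qquad\chi_n^2=\sum_{|\omega|=n}\|\Delta x_\omega\|^2.$$

Expanding $\|\Delta(p_\omega b_\omega)\|^2$ in two ways gives

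$$\|\Delta u_\omega\|^2+\sum_i(\Delta p_{\omega i})^2=(\Delta p_\omega)^2+e_\omega.$$

We sum this identity over the tree and over subtrees. Since $V_0=0$ and $V_n\to0$, and by (6),

$$V_n\le\sum_{m<n}E_m,\qquad\|\Delta u\|^2=\sum_nE_n,\qquad\sum_{\nu\succeq\omega}e_\nu\le(p_\omega+p_\omega')^2-(\Delta p_\omega)^2=4p_\omega p'_\omega.\tag{7}$$

Because $g$ and $g'$ are bounded, $W$ is finite. By (3),

$$W\ge W_0:=\sum_n\rho_nE_n.$$

**Proposition 5** *Any two states satisfy*

$$\langle\Delta u,\Delta x\rangle\ge\frac W2-\frac12\sum_n\psi(q^{-n})\sqrt{E_n}\,\chi_n.\tag{8}$$

*Proof* Put $Q_\omega=\Delta p_\omega\,\Delta(p_\omega t_\omega)$. Fix a word $\omega$ of depth $n$, and drop subscripts where no confusion arises. By (S3),

$$\big(gu_\omega,\ (p_{\omega i}t_{\omega i})_i\big)=p\big(gb-\rho(0,w)\big).$$

Take the inner product of the increment of this vector with $\Delta(pb)=(\Delta u_\omega,(\Delta p_{\omega i})_i)$. Using (S4) and $\langle b,b'\rangle=1-\frac12\|\Delta b\|^2$, we get

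$$\begin{aligned}\langle\Delta u_\omega,\Delta(gu_\omega)\rangle+\sum_iQ_{\omega i}={}&p^2t+p'^2t'-pp'(g+g')+\tfrac12(g+g')e_\omega\\&+\rho pp'\big(\langle c,w'\rangle+\langle c',w\rangle\big).\end{aligned}$$

Again by (S4),

$$Q_\omega=p^2t+p'^2t'-pp'(g+g')+\rho pp'\big(\langle c,w\rangle+\langle c',w'\rangle\big).$$

Subtracting gives

$$\langle\Delta u_\omega,\Delta(gu_\omega)\rangle+\sum_iQ_{\omega i}-Q_\omega=\tfrac12(g+g')e_\omega-\rho pp'\langle\Delta c,\Delta w\rangle.\tag{9}$$

By part 3 of Lemma 2 and Young's inequality,

$$\begin{aligned}\rho pp'|\langle\Delta c,\Delta w\rangle|&\le L\sqrt{e_\omega}\,\big(\varepsilon\|\Delta x_\omega\|+\rho|\Delta p|\big)\\&\le L\varepsilon\sqrt{e_\omega}\,\|\Delta x_\omega\|+\tfrac18\rho e_\omega+2L^2\rho(\Delta p)^2.\end{aligned}\tag{10}$$

By (S2), $x_\omega-gu_\omega=Ru_\omega+r(p_{\omega i})_i$. Completing the square and using $r^2/R=\rho$,

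$$\langle\Delta u_\omega,\Delta(x_\omega-gu_\omega)\rangle\ge-\frac\rho4\sum_i(\Delta p_{\omega i})^2.\tag{11}$$

Now sum (9)–(11) over the tree. The terms $Q_\omega$ telescope. We have $Q_\varnothing=0$, and $\sum_{|\omega|=n}|Q_\omega|\to0$ because $t,t'$ are bounded and the mass at depth $n$ tends to zero. Therefore

$$\langle\Delta u,\Delta x\rangle\ge W-\frac{W_0}8-\sum_n\rho_n\Big(2L^2V_n+\frac{V_{n+1}}4\Big)-\sum_nL\varepsilon_n\sqrt{E_n}\,\chi_n.$$

By (7), $\sum_n\rho_nV_n\le qW_0/(1-q)$ and $\sum_n\rho_nV_{n+1}\le W_0/(1-q)$. Our choice of $q$ gives

$$\frac18+\frac{2L^2q+1/4}{1-q}<\frac12.$$

Since $W_0\le W$ and $L\varepsilon_n=\psi(q^{-n})/2$, inequality (8) follows. □

This one inequality gives both the location of the SRG and the continuity of the operator.

**Proposition 6** *Any two states with $\Delta x\ne0$ and $\Delta u\ne0$ satisfy (2).*

*Proof* Let $s=\|\Delta u\|/\|\Delta x\|$, and split the sum in (8) into two parts.

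For the depths with $q^{-n}\ge s$, we have $\psi(q^{-n})\le\psi(s)$. By Cauchy–Schwarz and (7), these depths subtract at most $\frac12\psi(s)\|\Delta u\|\|\Delta x\|$.

For the depths with $q^{-n}<s$, we use $W\ge\sum_n\rho_nE_n$ and the fact that $r\psi(r)$ is nondecreasing:

$$\tfrac12\psi(q^{-n})\sqrt{E_n}\,\chi_n-\tfrac12\rho_nE_n\le\tfrac18q^{-n}\psi(q^{-n})^2\chi_n^2\le\tfrac18s\psi(s)\chi_n^2.$$

These depths subtract at most $\frac18s\psi(s)\|\Delta x\|^2=\frac18\psi(s)\|\Delta u\|\|\Delta x\|$. □

**Proposition 7** *For any two states and every $n\ge0$,*

$$\|\Delta u\|^2\le\frac{12\|\Delta x\|}{\rho_n}+6\eta_n^{1/6}.\tag{12}$$

*Proof* From (8), Cauchy–Schwarz, and $\|\Delta u\|\le2$, we obtain $W\le3\|\Delta u\|\|\Delta x\|\le6\|\Delta x\|$.

In the first state, consider the words with $|\omega|\ge n$ and $t_\omega<\rho_n$. Let $\mathcal B$ be the set of those that are minimal in the prefix order. A word with no prefix in $\mathcal B$ has $g_\omega\ge\rho_n$ by (3). The sum of $e_\omega$ over all such words is therefore at most

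$$2W/\rho_n\le12\|\Delta x\|/\rho_n.$$

No word of $\mathcal B$ is a prefix of another. So $\sum_{\mathcal B}p_\omega'^2\le1$, and $\sum_{\mathcal B}p_\omega^2$ is the probability that the random descent of the first state meets $\mathcal B$. Put $\Lambda=4\eta_n^{-1/3}\ge4$. To meet $\mathcal B$, the descent must do one of two things.

- It reaches depth $n$ at a word with $t_\omega\le\Lambda\rho_n$. Such words have $\varphi_\omega\ge16/\Lambda^2$. By Lemma 3, this has probability at most $\Lambda^2\eta_n/16=\eta_n^{1/3}$.
- From depth $n$ onward, the decreases of $t$ along its path add up to more than $(\Lambda-1)\rho_n$. By (4) and Cauchy–Schwarz, their expected sum is at most $\sum_{m\ge n}\rho_m\le2\rho_n$. By Markov's inequality, this has probability at most $2/(\Lambda-1)\le\eta_n^{1/3}$.

Hence $\sum_{\mathcal B}p_\omega^2\le2\eta_n^{1/3}$. By (7), the words that have a prefix in $\mathcal B$ contribute at most

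$$4\sum_{\omega\in\mathcal B}p_\omega p'_\omega\le4\sqrt2\,\eta_n^{1/6}\le6\eta_n^{1/6}$$

to $\|\Delta u\|^2=\sum_\omega e_\omega$. Adding the two contributions proves (12). □

### 5.5 Proofs of Theorems 1 and 2

*Proof of Theorem 1* We proved $1\Rightarrow2$ in Section 4.2. It remains to give the counterexample when the integral diverges.

For each $x\in\mathcal D$, choose a state and set $Ax=u$. Since $\eta_n\to0$, Proposition 7 shows that $A$ is uniformly continuous. It therefore extends to a uniformly continuous map from $\mathbb H_0$ into its unit sphere. By Proposition 6 and the closedness of $G_\psi$, the extension has $\mathcal G(A)\subseteq G_\psi$.

For $x\in\mathcal D$, equation (S2) and completing the square give

$$\langle Ax,x\rangle\ge\sum_\omega\Big(R_{|\omega|}\|u_\omega\|^2+r_{|\omega|}\big\langle u_\omega,(p_{\omega i})_i\big\rangle\Big)\ge-\sum_n\frac{\rho_n}4\ge-\frac12.$$

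By continuity, this holds for all $x$. Hence

$$\|x+Ax\|\ge\langle x+Ax,Ax\rangle\ge\tfrac12,$$

and $I+A$ is not onto. Proposition 2 bounds $M_A$ on all of $(0,\infty)$. Finitely many applications of Lemma 1 then show that $I+\gamma A$ is onto for no $\gamma>0$.

Finally, every infinite-dimensional Hilbert space is isometric to $\mathbb H_0\oplus\mathbb H_1$ for some $\mathbb H_1$. Use the operator $(x,y)\mapsto(Ax,0)$. Adding a component $\Delta y$ leaves $\Delta u$ and the inner product in (2) unchanged. It increases the length of the input increment, and so it decreases $s$ and does not decrease $\psi(s)$. Thus (2) is preserved, as are boundedness, the modulus of continuity, and the failure of surjectivity. □

*Proof of Theorem 2, part 2* Apply the construction with $\psi=|\cos\theta|$. Then

$$\eta_n^{1/6}=q^{\beta n},\qquad\beta=\frac{a\cos^2\theta}{24L^2\log(1/q)}<1.$$

For $0<\|\Delta x\|\le1$, choose $n$ with $q^{n+1}<\|\Delta x\|^{1/2}\le q^n$. By (12),

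$$\|\Delta u\|^2\le12\|\Delta x\|^{1/2}+6q^{-1}\|\Delta x\|^{\beta/2}.$$

Since $A$ is bounded, it is globally Hölder with exponent $\beta/4=c_0\cos^2\theta$. The constant $c_0$ is absolute because $a$, $L$, and $q$ are. □

## 6 Consequences

We first record the analogue of the theorem for strongly monotone operators.

**Corollary 1** *Let $\psi$ be a profile with $\int_1^\infty\psi(r)^2\,dr/r<\infty$, and let $\mu>0$. If $A:\mathbb H\to\mathbb H$ is continuous and $\mathcal G(A)\subseteq\mu+G_\psi$, then $A$ is a bijection with Lipschitz inverse.*

*Proof* The operator $B=A-\mu I$ has $\mathcal G(B)\subseteq G_\psi$, and $A=\mu(I+\mu^{-1}B)$. Apply Proposition 2 and Theorem 3 to $B$. □

For monotone operators, maximality is equivalent to surjectivity of $I+A$. This equivalence does not survive a divergent integral.

**Corollary 2** *Let $\mathbb H$ be infinite-dimensional, and let $\psi$ be a profile whose integral diverges. The counterexample in Theorem 1 is maximal among all operators, possibly multi-valued, with SRG in $G_\psi\cup\{\infty\}$. None of its resolvents is everywhere defined.*

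*Proof* Only maximality needs proof. Suppose we add a point $(x,v)$ to the graph, with $v\ne Ax$. Compare it with $(x_\sigma,Ax_\sigma)$, where $x_\sigma=x+\sigma(v-Ax)$ and $\sigma\downarrow0$. The input increment is a positive multiple of $v-Ax$, and the output increment tends to $-(v-Ax)$. The cosine of the angle between them tends to $-1<-\sup\psi$, which violates (2). □

Our last consequence concerns feedback systems. The homotopy theorem [4, Theorem 2] takes operators $H_1,H_2$ on $L_2$ and the closed loops $(H_1^{-1}+\tau H_2)^{-1}$ for $\tau\in[0,1]$. If $H_1$ and $H_2$ are Lipschitz, and the closed loops have a common Lipschitz constant on their domains, it concludes that the closed loop at $\tau=1$ is everywhere defined. Causality is not assumed.

**Corollary 3** *In that theorem, Lipschitz continuity of $H_2$ cannot be replaced by boundedness and Hölder continuity with an unspecified positive exponent, even when $H_1=I$.*

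*Proof* Let $H_2$ be the operator from part 2 of Theorem 2, on $\mathbb H=L_2$. The closed loops are the resolvents $J_{\tau H_2}$. By Propositions 1 and 2, they are all $(1+1/\sin\theta)$-Lipschitz on their domains. For $\tau>0$, none of them is everywhere defined. □

When $H_1=I$, Theorem 3 and part 1 of Theorem 2 give hypotheses that can take the place of Lipschitz continuity.
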